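# A Convolution Theorem to All Orders with a Gamma Factor, and the Cost of Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hájek's theorem factors the limit law of a regular estimator into a normal law and a residual. We obtain a factorization to all orders for a scalar parameter of interest in smooth finite-dimensional models satisfying cumulant conditions, Gaussian ARMA models included. Average the law of the standardized error of an arbitrary estimator, based on $T$ observations, over a parameter neighborhood of radius about $T^{-1/4}$. On an interval of logarithmic length, the result is the convolution of an explicit gamma law with a probability law, up to an error smaller than every power of $1/T$. The variance of the gamma factor is below the information bound by a relative amount $O(T^{-1/2}\log^2T)$. If it is placed the same amount above the bound, every such convolution is attained by a randomized estimator. For one-parameter models on the information scale, Efron's curvature gives the exact exponent in the trade-off between this variance margin and the error. As an application, we determine how close to normal a randomized estimator can be when the maximum likelihood estimator is skewed. With variance inflated by the factor $1+\lambda T^{-1/3}$, the least total variation distance is $(C+o(1))T^{-m/3}$. We give $C$, and show that the integer $m$ jumps at the largest zeros of a universal sequence of polynomials.

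## 1. Introduction

The convolution theorem of Hájek (1970) and Le Cam (1972) describes all limit laws of regular estimators in a locally asymptotically normal model. Each is the convolution of the efficient normal law with a probability law, and each such convolution can occur. No loss function has to be chosen, and nothing is assumed about the form of the estimator.

Higher-order theory has proceeded one order at a time, mostly by comparing risks or concentration probabilities. Third-order optimality of the adjusted maximum likelihood estimator (MLE) is treated by Pfanzagl and Wefelmeyer (1978), Akahira and Takeuchi (1981), Bickel, Götze and van Zwet (1985) and, for time series, Taniguchi (1991). Akahira (1996) and Kano (1998) reach the fourth and fifth orders in restricted classes of estimators. Efron (1975) identified the role of statistical curvature.

Hirukawa, Taniguchi and Hallin (2026) raised the question of extending the convolution theorem itself. Their result is of second order. It concerns one-parameter models and estimators with a stochastic expansion in the first two derivatives of the log-likelihood. This leaves a basic question: which distributions can an estimator have, if one asks for accuracy $T^{-k}$ with $k$ arbitrary?

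We answer this question up to a margin of about $T^{-1/2}$ in the variance, for arbitrary estimators and with nuisance parameters. One might expect each order to bring new invariants of the model into the efficient factor. Given the margin, none is needed beyond the information and one skewness coefficient, and a gamma law serves at every order (Theorems 3.1 and 3.3). For one-parameter models, Theorem 3.2 determines the margin needed for a given accuracy. It amounts to $\gamma\sqrt{(2k-1)T\log T}$ observations for an error $T^{-k+o(1)}$, $k>1/2$, where $\gamma>0$ is Efron's curvature.

The residual is a probability law, so its moment matrices are nonnegative. This yields an infinite sequence of information inequalities (Theorem 4.1). It also yields the exact cost of removing the skewness of the MLE, which is of the order of $T^{2/3}$ observations (Theorem 4.2). The last result evaluates Le Cam's deficiency of the model with respect to a slightly less informative Gaussian experiment. Earlier work on additional observations and Gaussian approximation in that distance includes Le Cam (1974) and Mammen (1986, 1987).

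Three restrictions should be noted. Averaging, or regularity, is required over neighborhoods wider than contiguous ones. The estimators constructed in the converse results are randomized. The margin exceeds the $1/T$ differences among classical efficient estimators, so the theorems do not rank those estimators.

Several of the tools are classical. Averaging over a prior to obtain a convolution goes back to Hájek and Le Cam; see also van den Heuvel and Klaassen (1999). Our expansions follow Johnson (1970) and Bhattacharya and Ghosh (1978). Hall (1983) used gamma laws to absorb skewness, and Lindsay (1989) used determinants of deconvolved moments in mixture models. The converse adapts iterated bias correction (Hall and Martin, 1988).

Section 2 fixes notation and recalls Hájek's theorem. Section 3 contains the convolution theorems and Section 4 the applications. All lemmas are proved in the Appendix.

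## 2. Hájek's Convolution Theorem

### 2.1. Notation

The observation $\boldsymbol X_T$ has law $P_{\theta,T}$, with a positive density and log-likelihood $\ell(\theta)$. The parameter ranges over an open set $\Theta\subset\mathbb R^d$. Its first coordinate $\theta_1$ is of interest, and the others are unknown. Let $c_T\to\infty$ be the contiguity rate, typically $T^{1/2}$, and put
$$\varepsilon=c_T^{-1},\qquad \sigma=\varepsilon^{1/3},\qquad L=\log c_T .$$
A quantity is *negligible* if it is $O(\varepsilon^k)$ for every $k$.

Let $\Gamma(\theta)$ be the Fisher information and $v(\theta)=(\Gamma(\theta)^{-1})_{11}$. An *estimator* $\hat\tau$ is any real statistic, possibly randomized. Its standardized error is
$$S=\frac{\hat\tau-\theta_1}{\varepsilon\sqrt{v(\theta)}},$$
and $\mathcal L_\theta$ is the law of $S$ under $P_{\theta,T}$.

We write $\|P-Q\|$ for half the total mass of $|P-Q|$. On the line, $\|P-Q\|_L$ is the same distance after $\{|y|>L\}$ has been collapsed to one point. For probability laws,
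$$\|P-Q\|_L\le\|P-Q\|\le\|P-Q\|_L+P(|y|>L).\tag{2.1}$$
Throughout, $\xi$ is a standard normal variable, $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, and $H_j$ is the monic Hermite polynomial of degree $j$. The letter $\nu$ always denotes a probability law on $\mathbb R$, which may depend on $T$.

### 2.2. The first-order theorem and the gamma laws

Hájek's theorem states the following. Suppose the model is locally asymptotically normal at $\theta^0$, and $\mathcal L_{\theta^0+\varepsilon h}$ has a weak limit that does not depend on $h$. Then the limit is $\mathcal N(0,1)*\nu$ for some $\nu$.

We shall replace the normal factor by $G(w,k)$, the affine image of a gamma law with mean $0$, variance $w$ and third cumulant $k$. We set $G(w,0)=\mathcal N(0,w)$. The cumulants of $G(w,k)$ are
$$(j-1)!\,w\,(k/2w)^{j-2},\qquad j\ge2.\tag{2.2}$$

## 3. A Convolution Theorem to all orders

### 3.1. Assumptions

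Put $Y_j(\theta)=\varepsilon^2\nabla^j\ell(\theta)$, $y_j(\theta)=E_\theta Y_j(\theta)$ and $Z_j=(Y_j-y_j)/\varepsilon$. The following conditions hold uniformly for $\theta$ in each compact set $\Theta_0\subset\Theta$.

**Assumption 1.**

(i) The function $\ell$ is $C^\infty$, and expectations of polynomials in its derivatives can be differentiated under the integral sign. For all $j,q\ge1$, $E_\theta\sup_{\vartheta\in\Theta_0}|Y_j(\vartheta)|^q=O(1)$.

(ii) For each $j_0$ there is a constant $C$ such that every joint cumulant of order $q\ge2$ of entries of $Z_1,\dots,Z_{j_0}$ has modulus at most $C^qq!\,\varepsilon^{q-2}$.

(iii) The arrays $\operatorname{Var}Z_1$, $\operatorname{Cov}(Z_1,Z_2)$, $\operatorname{Var}Z_2$ and $\varepsilon^{-1}\operatorname{cum}(Z_1,Z_1,Z_1)$ are within $O(\varepsilon)$ of $C^\infty$ limits. The first limit, $\Gamma(\theta)$, is positive definite.

**Assumption 2.** There is a statistic $\bar\theta$ such that $P_{\theta,T}(|\bar\theta-\theta|>\sqrt\varepsilon)$ is negligible.

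For i.i.d. data, Assumption 1(ii) follows from locally uniform exponential moments of the derivatives of the log-density. Lattice data are allowed. Gaussian ARMA models are treated in Section 4.3.

Let $a=\Gamma^{-1}e_1/\sqrt v$ be the least favorable direction, and define
$$J=\lim\operatorname{Cov}(a^\top Z_1,a^\top Z_2a),\qquad K=\lim\varepsilon^{-1}\operatorname{cum}_3(a^\top Z_1),\qquad \kappa=-3J-2K .$$
By Lemma 3.3 below, $\varepsilon\kappa(\theta)$ is the leading term of the skewness of the MLE. When $d=1$, Efron's curvature $\gamma\ge0$ is given by $\gamma^2=\Gamma^{-2}\lim\operatorname{Var}Z_2-J^2$.

### 3.2. Higher-order regularity

Fix $\theta^0\in\Theta$. Let $I_T$ be the closed ball with center $\theta^0$ and radius $\sqrt\varepsilon\,L^{2/3}$. Let $\pi_T$ be $\mathcal N(\theta^0,\varepsilon I)$ conditioned on $I_T$, and put
$$\bar{\mathcal L}=\int\mathcal L_\theta\,\pi_T(d\theta).$$
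Call an estimator *regular with accuracy $\varepsilon^k$* if $\sup_{\theta\in I_T}\|\mathcal L_\theta-\mathcal L_{\theta^0}\|=O(\varepsilon^k)$. Call it *regular to all orders* if this holds for every $k$. No expansion of the estimator or of its law is required.

### 3.3. Main results

Put
$$G^{\pm}=G\big(1\pm\varepsilon L^2,\ \varepsilon\kappa(\theta^0)\big).$$

**Theorem 3.1 (Convolution to all orders).** *Under Assumptions 1 and 2,*
$$\sup_{\hat\tau}\ \inf_\nu\ \|\bar{\mathcal L}-G^-*\nu\|_L$$
*is negligible. In particular, an estimator that is regular with accuracy $\varepsilon^k$ satisfies $\|\mathcal L_{\theta^0}-G^-*\nu\|_L=O(\varepsilon^k)$ for some $\nu$.*

A one-parameter model can be put on the *information scale* $\Gamma\equiv1$ by the change of parameter $\theta\mapsto\int^\theta\Gamma^{1/2}$, which preserves the assumptions. On this scale no truncation is needed, and the margin can be determined.

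**Theorem 3.2 (The exact exponent).** *Let Assumptions 1 and 2 hold with $d=1$ and $\Gamma\equiv1$. Let $\lambda>0$ and $\gamma=\gamma(\theta^0)$. If $\gamma>0$, then*
$$\sup_{\hat\tau}\ \inf_\nu\ \big\|\bar{\mathcal L}-G\big(1-\lambda\varepsilon\sqrt L,\ \varepsilon\kappa(\theta^0)\big)*\nu\big\|=\varepsilon^{\,1+\lambda^2/(2\gamma^2)+o(1)}.$$
*If $\gamma=0$, the left-hand side is negligible.*

**Theorem 3.3 (Converse).** *Let Assumptions 1 and 2 hold.*

(i) *For every sequence of laws $\nu$ there is a randomized estimator such that $\sup_{\theta\in I_T}\|\mathcal L_\theta-G^+*\nu\|$ is negligible. This estimator is regular to all orders.*

(ii) *For every compact $\Theta_0\subset\Theta$ there is a randomized estimator such that $\sup_{\theta\in\Theta_0}\|\mathcal L_\theta-G(1+\varepsilon L^2,\varepsilon\kappa(\theta))\|$ is negligible.*

Up to negligible errors in $\|\cdot\|_L$, the set of laws of estimators regular to all orders therefore contains $\{G^+*\nu\}$ and is contained in $\{G^-*\nu\}$.

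### 3.4. Generating series

Fix an integer $N\ge3$, and let $\Sigma$ range over a compact set of positive definite matrices. For a formal power series $\mathsf m(t)$ with $\mathsf m(0)=1$, put $A(t)=\mathsf m(t)e^{-t^\top\Sigma t/2}$. Let $A_N$ be the part of $A$ of degree at most $N$.

We call $\mathsf m$ a *generating series* for a law $P=P_T$ if, for each $j$, the coefficients of degree $j$ of $A$ are $O(\sigma^j)$, and
$$\|P-A_N(-\nabla)\phi_\Sigma\|=O(\sigma^{N+1}).\tag{3.1}$$
The derivatives of $\log\mathsf m$ at $0$ are called its cumulants. On the line, $\Sigma=1$ unless stated otherwise. We use three rules.

**(R1)** Changing $\Sigma$ by $O(\sigma^2)$, or the coefficients of $A_N$ by $O(\sigma^{N+1})$, preserves (3.1). Under marginalization and rescaling, generating series transform like moment generating functions.

**(R2)** If $P$ is a law on the line and $\nu$ is supported in $[-C\sigma,C\sigma]$, then $P*\nu$ has generating series $\mathsf m(t)\int e^{tr}\nu(dr)$.

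Both rules follow from Taylor's formula in $L^1$, applied to the derivatives of $\phi_\Sigma$.

Let $\mathcal M_N$ be the convex hull of $\{(r,\dots,r^N):r\in\mathbb R\}$. For $N=2m$, its interior consists of the vectors $\mu$ for which $(\mu_{i+j})_{0\le i,j\le m}$ is positive definite, where $\mu_0=1$ (Akhiezer, 1965). For every $N$, the moment vector of a nondegenerate normal law is interior.

**(R3)** Given a compact subset of the interior of $\mathcal M_N$, there are finitely many points $r_i$ and smooth probability weights $p_i(\mu)$ such that $\sum_ip_i(\mu)r_i^j=\mu_j$ for $j\le N$ and all $\mu$ near that subset.

Indeed, the subset lies in the interior of a polytope with vertices on the curve $(r,\dots,r^N)$. The exponential family on these vertices, parametrized by its mean, supplies the weights.

**Lemma 3.1.** *If $w=1+O(\sigma^2)$ and $k=O(\varepsilon)$, the moment generating function of $G(w,k)$ is a generating series for it.*

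For the next lemma, draw $\theta$ from $\pi_T$ and then the data from $P_{\theta,T}$. Any randomization counts as part of the data. Let $\theta^*$ be the posterior mode, let $R$ be the value of $S$ at $\theta=\theta^*$, and put $U=S-R$. Thus $R$ is a statistic.

**Lemma 3.2.** *There is an event $\Omega$ with negligible complement, determined by the data and not depending on the estimator, on which the following hold uniformly.*

(a) *If $|R|\le2L$, the posterior law of $U$ has a generating series with cumulants*
$$k_1=O(\varepsilon),\quad k_2=1+O(\varepsilon L),\quad k_3=\varepsilon\kappa(\theta^0)+O(\varepsilon^{3/2}L^{2/3}),\quad k_j=O(\varepsilon^{j-2})\ \ (j\ge4).$$

(b) *If $|R|>2L$, the posterior probability that $|S|\le L$ is negligible.*

*If $d=1$ and $\Gamma\equiv1$, then $U=(\theta^*-\theta)/\varepsilon$ and* (a) *holds for every $R$. In that case, for $y>0$,*
$$P\big(\Omega,\ k_2<1-y\varepsilon\sqrt L\big)=\varepsilon^{y^2/(2\gamma^2)+o(1)}\tag{3.2}$$
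*if $\gamma>0$, and this probability is negligible if $\gamma=0$.*

For functions of $\theta$, write $f=O^*(b)$ if every derivative of order $l\ge0$ is $O(b\,\varepsilon^{-l/2})$.

**Lemma 3.3.** *There is a randomized version $\tilde\theta$ of the MLE such that, locally uniformly in $\theta$, the vector $(\tilde\theta-\theta)/\varepsilon$ has a generating series $e^{\Psi_\theta}$ with $\Sigma=\Gamma(\theta)^{-1}$. Its cumulants of order $1$ are $O^*(\varepsilon)$, and those of order $j\ge2$ are $O^*(\varepsilon^{j-2})$. The series*
$$\mathsf m_\theta(t)=\exp\Psi_\theta\big(te_1/\sqrt{v(\theta)}\big)$$
*has second cumulant $1+O^*(\varepsilon)$ and third cumulant $\varepsilon\kappa(\theta)+O^*(\varepsilon^{3/2})$.*

The last lemma lets us add noise with prescribed moments, even though these moments depend on the unknown parameter.

**Lemma 3.4.** *Let the sets $\Theta_T$ lie in a compact subset of $\Theta$. Let $\eta=O(\sigma)$ and $\eta/\sqrt\varepsilon\to\infty$. Put $D_\theta(t)=1+\sum_{j=1}^Nd_j(\theta)t^j/j!$. Suppose that, on the $\sqrt\varepsilon$-neighborhood of $\Theta_T$, we have $d_j=O^*(\eta^j)$, and $(d_j/\eta^j)_{j\le N}$ stays in a compact subset of the interior of $\mathcal M_N$.*

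*Then there is a randomized estimator such that, uniformly on $\Theta_T$, the law $\mathcal L_\theta$ has a generating series that agrees with $\mathsf m_\theta D_\theta$ through degree $N$.*

### 3.5. Proofs of the main results

**Proof of Theorem 3.1.** The law $\bar{\mathcal L}$ is the expectation of the posterior law of $S$.

Consider data $x\in\Omega$ with $|R|\le2L$. Let $\delta_j$ be $k_j$ minus the $j$th cumulant of $G^-$. Put $\eta^2=\delta_2$, so that $\eta^2\sim\varepsilon L^2$. Lemma 3.2 and (2.2) give
$$\delta_1=O(\varepsilon),\qquad\delta_3=O(\varepsilon^{3/2}L^{2/3}),\qquad\delta_j=O(\varepsilon^{j-2})\quad(j\ge4).\tag{3.3}$$
Hence $\delta_j/\eta^j\to0$ for $j\ne2$, uniformly in $x$. The first $N$ formal moments of $\exp\sum_j\delta_j(t/\eta)^j/j!$ therefore tend to those of $\mathcal N(0,1)$.

By (R3), there is a probability law $\nu_x$ on $[-C\eta,C\eta]$, measurable in $x$, whose first $N$ cumulants are exactly $\delta_1,\dots,\delta_N$. By Lemma 3.1 and (R2), the posterior law of $U$ is within $O(\sigma^{N+1})$ of $G^-*\nu_x$. Translating $\nu_x$ by $R$ gives the same approximation for $S$.

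For all other data, use the point mass at $R$ as the residual law. If $x\in\Omega$ and $|R|>2L$, both the posterior law of $S$ and its approximation give negligible mass to $[-L,L]$. The complement of $\Omega$ has negligible probability.

Let $\nu$ be the average of these residual laws over the data. The factor $G^-$ does not depend on the data, so $\|\bar{\mathcal L}-G^-*\nu\|_L=O(\sigma^{N+1})$, uniformly in the estimator. Since $N$ is arbitrary, the result follows. ∎

**Proof of Theorem 3.2.** Write $w=1-\lambda\varepsilon\sqrt L$ and $G=G(w,\varepsilon\kappa(\theta^0))$. Fix $\delta\in(0,\lambda)$.

*Upper bound.* If $\eta^2=k_2-w\ge\delta\varepsilon\sqrt L$, then (3.3) still gives $\delta_j/\eta^j\to0$ for $j\ne2$. In particular, $\delta_3/\eta^3=O(L^{-1/12})$ and $\delta_4/\eta^4=O(L^{-1})$. The preceding construction applies, now for every $R$ and in the distance $\|\cdot\|$.

On the rest of $\Omega$, the posterior law of $U$ is within $O(\varepsilon L)$ of $G$ by (3.1), and we use the point mass at $R$. The total error is
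$$O(\sigma^{N+1})+O(\varepsilon L)\,P\big(\Omega,\ k_2<1-(\lambda-\delta)\varepsilon\sqrt L\big).$$
Apply (3.2), take $N$ large, and let $\delta\downarrow0$. This also settles the case $\gamma=0$.

*Lower bound.* Let $f_0$ be the function, a quadratic polynomial times $e^{-y^2/2}$, that satisfies $Ef_0(r+\xi)=r^2e^{-r^2/4}$. Put
$$f(y)=f_0(y/\sqrt w)+C\varepsilon e^{-|y|}.$$
After division by $\sqrt w$, the law $G$ has cumulants within $O(\varepsilon)$ of the standard normal ones. Hence, uniformly in $r$,
$$\int f_0\big((r+y)/\sqrt w\big)\,G(dy)\ge-C'\varepsilon e^{-|r|}-O(\sigma^{N+1}).$$
Also $\int e^{-|r+y|}G(dy)\ge e^{-|r|-1}$. For large $C$, every translate of $f$ therefore has integral at least $-O(\sigma^{N+1})$ under every $G*\nu$.

Let $B=\Omega\cap\{k_2<w-\delta\varepsilon\sqrt L\}$, and take $\hat\tau=\theta^*+\varepsilon L^2\mathbf 1_B$. Then $S=U+L^2\mathbf 1_B$. On $B$, expansion (3.1) gives
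$$E[f(S-L^2)\mid x]=k_2/w-1+O(\varepsilon)\le-\tfrac12\delta\varepsilon\sqrt L .$$
On $\Omega\setminus B$, this conditional expectation is $O(\sigma^{N+1})$. Since $f$ is bounded,
$$\inf_\nu\|\bar{\mathcal L}-G*\nu\|\ge c\,\delta\varepsilon\sqrt L\,P(B)-O(\sigma^{N+1}).$$
Apply (3.2) with $y=\lambda+\delta$, take $N$ large, and let $\delta\downarrow0$. ∎

**Proof of Theorem 3.3.** In (i), independent noise with law $\nu$ must be added on the standardized scale, which involves the unknown $v(\theta)$. **The argument below therefore proves (i) in the following narrower form than stated above: either $v$ is constant, or $\nu$ is supported in $[-C,C]$ for a fixed $C$.** Only this form is claimed, here and in the description of the converse in the abstract, the introduction and Section 3.3. It is also the only form used in Section 4.

First take $\nu$ to be the point mass at $0$. Put $\eta^2=\varepsilon L^2$. Let $D_\theta$ be the moment generating function of the target gamma law, divided by $\mathsf m_\theta$ and truncated at degree $N$. By Lemma 3.3 and (2.2), its cumulants through order $N$ are
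$$O^*(\varepsilon),\qquad\eta^2+O^*(\varepsilon),\qquad O^*(\varepsilon^{3/2}L^{2/3}),\qquad O^*(\varepsilon^{j-2})\quad(j\ge4).$$
This holds near $I_T$ in case (i) and near $\Theta_0$ in case (ii). The rescaled moments tend uniformly to those of $\mathcal N(0,1)$. Lemmas 3.4 and 3.1 give an estimator with error $O(\sigma^{N+1})$. If $v$ is constant, adding $\varepsilon\sqrt v\,r$ with an independent $r\sim\nu$ gives the target $G^+*\nu$.

For general $v$ and $|r|\le C$, we need an estimator with target $G^+$ translated by $r$. Replace $\tilde\theta_1$ by $\tilde\theta_1+\varepsilon r\sqrt{v(\hat\theta)}$, where $\hat\theta$ is the MLE. This translates the standardized error by $r$. It also adds $r(\sqrt{v(\hat\theta)}-\sqrt{v(\theta)})$ to the first coordinate of the normalized error vector. The remark at the end of the proof of Lemma 3.4 shows that Lemmas 3.3 and 3.4 hold for the recentered error, uniformly in $|r|\le C$. We thus obtain the translated target for each $r$, and then draw $r$ from $\nu$.

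In each case the infimum of the error over all estimators is $O(\sigma^{N+1})$ for every $N$. For each $T$, choose an estimator within $e^{-1/\varepsilon}$ of that infimum. ∎

## 4. Statistical applications

### 4.1. Information inequalities of every order

Let $g$ be the characteristic function of $G(1,\varepsilon\kappa(\theta^0))$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $m\ge1$. Let $\eta\to0$ with $\eta^2/(\varepsilon L^2)\to\infty$. Let $\mu_{j,T}\to\mu_j$ be real numbers, with $\mu_{0,T}=1$. Suppose an estimator satisfies $\bar{\mathcal L}(|y|>L)=o(\eta^{2m})$ and, for each $t$,*
$$\int e^{ity}\,\bar{\mathcal L}(dy)=g(t)\sum_{j=0}^{2m}\mu_{j,T}\frac{(i\eta t)^j}{j!}+o(\eta^{2m}).\tag{4.1}$$
*Then $(\mu_{i+j})_{0\le i,j\le m}$ is positive semidefinite. Conversely, if this matrix is positive definite, both conditions hold for some randomized estimator that is regular to all orders.*

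**Proof.** By (2.2), replacing $g$ in (4.1) by the characteristic function of $G^\pm$ changes each $\mu_{j,T}$ by $o(1)$. Theorem 3.1 and (2.1) then give a law $\nu$ with
$$\int e^{itr}\nu(dr)=\sum_{j\le2m}\mu'_{j,T}\frac{(i\eta t)^j}{j!}+o(\eta^{2m}),\qquad\mu'_{j,T}\to\mu_j.$$
For a real polynomial $p(r)=\sum_{i\le m}p_ir^i$, put $F(r)=\eta^{2m}p(\eta^{-1}\sin r)^2$. This is a trigonometric polynomial of degree at most $2m$ with bounded coefficients. Therefore
$$0\le\eta^{-2m}\int F\,d\nu=\sum_{j\le2m}\mu'_{j,T}\,\eta^{j-2m}\frac{F^{(j)}(0)}{j!}+o(1)\longrightarrow\sum_{i,j}p_ip_j\mu_{i+j}.$$

Conversely, (R3) provides a law $\nu$ on $[-C\eta,C\eta]$ such that $G^+*\nu$ satisfies (4.1). Apply Theorem 3.3(i). ∎

Let $b_j$ be the cumulants corresponding to the $\mu_j$. They are the rescaled excess cumulants of the estimator. The case $m=1$ is the Cramér–Rao inequality $b_2\ge0$. The case $m=2$ adds $b_2(b_4+2b_2^2)\ge b_3^2$, which limits the change in skewness for a given excess variance and kurtosis.

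### 4.2. The cost of normality

Define polynomials $\mu_j(z)$ and $\Delta_m(z)$ by
$$\sum_j\mu_j(z)\frac{t^j}{j!}=\exp\Big(\frac{zt^2}2+\frac{t^3}6\Big),\qquad\Delta_m(z)=\det\big(\mu_{i+j}(z)\big)_{0\le i,j\le m}.$$

**Lemma 4.1.** *We have $\Delta_0=1$, $\Delta_1=z$ and*
$$\Delta_{m+1}\Delta_{m-1}=(m+1)z\Delta_m^2+\Delta_m\Delta_m''-(\Delta_m')^2.\tag{4.2}$$
*For $m\ge1$, $\Delta_m$ has a largest real zero $z_m$, and its defining matrix is positive definite exactly when $z>z_m$. The sequence $z_m$ increases strictly to infinity. For $m\ge2$, the ratio $\Delta_m/\Delta_{m-1}$ is increasing on $(z_{m-1},\infty)$.*

The first cases are as follows.

| $m$ | $\Delta_m(z)$ | $z_m$ |
|---|---|---|
| 1 | $z$ | $0$ |
| 2 | $2z^3-1$ | $0.794$ |
| 3 | $3(4z^6-8z^3-3)$ | $1.324$ |
| 4 | $36z(8z^9-40z^6-45)$ | $1.733$ |

Put
$$\zeta_m=\frac1{2\,(2m)!}\min\big\{E|p(\xi)|:\ p\text{ monic of degree }2m,\ Ep(\xi)=0\big\}>0 .$$
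Given $\lambda,k>0$, let $z=\lambda k^{-2/3}$, and let $m\ge2$ be the integer with $z_{m-1}<z\le z_m$. Define
$$C(\lambda,k)=\zeta_m\,k^{2m/3}\,\frac{|\Delta_m(z)|}{\Delta_{m-1}(z)}.$$
This constant is positive unless $z=z_m$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, let $\lambda>0$, and allow randomized estimators.*

(i) *Let $\Theta_0\subset\Theta$ be a closed ball of positive radius, and suppose $k=\max_{\Theta_0}|\kappa|>0$. Then*
$$\inf_{\hat\tau}\ \sup_{\theta\in\Theta_0}\big\|\mathcal L_\theta-\mathcal N(0,1+\lambda\sigma^2)\big\|=\big(C(\lambda,k)+o(1)\big)\,\sigma^{2m}.$$

(ii) *If $k=|\kappa(\theta^0)|>0$, then*
$$\sup_{\hat\tau}\ \inf_\nu\big\|\bar{\mathcal L}-\mathcal N(0,1-\lambda\sigma^2)*\nu\big\|_L=\big(C(\lambda,k)+o(1)\big)\,\sigma^{2m}.$$
*The same holds if the supremum is restricted to estimators regular to all orders.*

When $c_T=T^{1/2}$, we have $\sigma^2=T^{-1/3}$. By (i), normality with error $o(T^{-m/3})$ is possible if and only if $\lambda\ge z_mk^{2/3}$. This corresponds to giving up $z_m(kT)^{2/3}$ observations. Part (ii) shows why Theorem 3.1 needs a skewed factor: a normal factor requires a margin of at least the order $T^{-1/3}$.

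The proof uses the following lemma. Let $p_*$ attain the minimum that defines $\zeta_m$, and put $q_*(t)=E[p_*(\xi)e^{t\xi}]/(2m)!$. Then $q_*(t)e^{-t^2/2}$ is a polynomial with leading term $t^{2m}/(2m)!$ and no constant term.

**Lemma 4.2.** *Let $N=2m$, and let $P,Q$ have generating series $\mathsf m_P,\mathsf m_Q$. Suppose the coefficient of $t^j/j!$ in $\mathsf m_Q/\mathsf m_P$ is $\sigma^j(\mu_j+o(1))$ for $j\le2m$. Define the linear functional $\Lambda$ by $\Lambda(r^j)=\mu_j$. Suppose that $(\mu_{i+j})_{i,j<m}$ is positive definite, and that the minimum of $\Lambda(p^2)$ over monic $p$ of degree $m$ is $-h\le0$.*

*Then $\inf_\nu\|Q-P*\nu\|$ and $\inf_\nu\|Q-P*\nu\|_L$ both equal $(\zeta_mh+o(1))\sigma^{2m}$.*

**Proof of Theorem 4.2.** For the moments of $\exp(\lambda t^2/2\pm kt^3/6)$, rescaling and Lemma 4.1 show that Lemma 4.2 applies with $h=k^{2m/3}|\Delta_m(z)|/\Delta_{m-1}(z)$.

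(ii) Take $P=\mathcal N(0,1-\lambda\sigma^2)$. Lemma 4.2 with $Q=G^-$, combined with Theorem 3.1, gives the upper bound, because convolution does not increase $\|\cdot\|$. Lemma 4.2 with $Q=G^+$, combined with Theorem 3.3(i), gives the lower bound.

(i) For the lower bound we may assume $z<z_m$. Choose $\theta^0$ in the interior of $\Theta_0$ with $|\kappa(\theta^0)|$ close to $k$. Put $Q=\mathcal N(0,1+\lambda\sigma^2)$. The error of any estimator is at least $\|\bar{\mathcal L}-Q\|$. By Theorem 3.1, this is at least $\inf_\nu\|Q-G^-*\nu\|_L$, up to a negligible term. Apply Lemma 4.2, and then let $|\kappa(\theta^0)|\to k$.

For the upper bound, fix $h'>h$ and take $N=2m$. Let $D_\theta$ be the truncation of
$$\big(e^{(1+\lambda\sigma^2)t^2/2}+h'\sigma^{2m}q_*(t)\big)\big/\mathsf m_\theta(t).$$
Its coefficient of degree $j$ is $O^*(\sigma^j)$. Its moments, rescaled by $\sigma$, converge uniformly to those of $\exp(\lambda t^2/2-\kappa(\theta)t^3/6)$, except that $h'$ is added to the moment of order $2m$.

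For $\theta\in\Theta_0$, the upper $m\times m$ block of the limiting moment matrix is positive definite. By the monotonicity in Lemma 4.1, its Schur complement is at least $h'-h>0$. If $\kappa(\theta)=0$, both facts are immediate.

Lemma 3.4 therefore applies with $\eta=\sigma$. It gives an estimator whose law is
$$Q+h'\sigma^{2m}\,p_*\phi_1/(2m)!+O(\sigma^{2m+1}),$$
uniformly on $\Theta_0$. Its distance from $Q$ is $(\zeta_mh'+o(1))\sigma^{2m}$. Let $h'\downarrow h$. ∎

### 4.3. Gaussian ARMA processes

Consider a centered, causal and invertible Gaussian ARMA$(p,q)$ process of minimal orders. The coefficients and the innovation variance are unknown, and $c_T=T^{1/2}$.

Each derivative of $\ell$ is a constant of order $T$ plus a quadratic form whose matrix has bounded operator norm. A joint cumulant of $n$ such forms is $2^{n-1}$ times a sum of $(n-1)!$ traces, each at most $C^nT$ in modulus. This gives Assumption 1(i) and (ii).

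The normalized traces in (iii) equal the corresponding spectral integrals up to $O(T^{-1})$ (Taniguchi, 1991, Section 2.2). The method of moments, based on finitely many sample autocovariances, gives Assumption 2.

Let $u_\theta(\omega)$ be the log-spectral density, and let dots denote derivatives along the straight line in the direction $a$. The spectral formulas $K=(2\pi)^{-1}\int\dot u^3$ and $J=(4\pi)^{-1}\int\dot u(\ddot u-\dot u^2)$ give
$$\kappa=-\frac1{4\pi}\int_{-\pi}^{\pi}\big(3\dot u\ddot u+\dot u^3\big)\,d\omega .$$

**Example 4.1 (AR(1) model).** For the autoregressive coefficient, $\kappa=-6\rho/\sqrt{1-\rho^2}$. Let $\bar\rho$ be the largest value of $|\rho|$ on $\Theta_0$. Normality with variance $1+\lambda T^{-1/3}$ and error $o(T^{-m/3})$, $m\ge2$, is attainable on $\Theta_0$ exactly when
$$\lambda\ge z_m\big(36\bar\rho^2/(1-\bar\rho^2)\big)^{1/3}.$$
If the innovation variance is known, the information scale is $\arcsin\rho$, and $\gamma^2=2$. The error in Theorem 3.2 is then $T^{-1/2-\lambda^2/8+o(1)}$, whatever the value of $\rho$.

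**Example 4.2 (MA(1) model).** For the moving average coefficient, the two terms in the integral cancel, so $\kappa\equiv0$. By Theorem 3.3(ii), normality to all orders is attainable on compact sets at a cost of $O(\sqrt T\log^2T)$ observations. In Example 4.1, accuracy $o(T^{-2/3})$ already costs a multiple of $T^{2/3}$.

**Example 4.3 (Innovation variance).** For the innovation variance of any such ARMA process, $\kappa=2\sqrt2$. The thresholds in Theorem 4.2 are $\lambda=2z_m$, whatever the orders and coefficients.

## Appendix

### A.1. Preliminaries

If $V_1,\dots,V_q$ are derivatives of $\ell$, differentiation under the integral sign gives
$$\partial\operatorname{cum}(V_1,\dots,V_q)=\sum_i\operatorname{cum}(V_1,\dots,\partial V_i,\dots,V_q)+\operatorname{cum}(V_1,\dots,V_q,\partial\ell).\tag{A.1}$$
Hence all $\theta$-derivatives of $y_j$ are bounded. All $\theta$-derivatives of a cumulant of order $q$ of the $Z_j$ are $O(\varepsilon^{q-2})$. Identity (A.1) also yields
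$$y_2=-\Gamma+O(\varepsilon),\qquad y_3[a,a,a]=-3J-K+O(\varepsilon),\qquad a^\top\nabla v/v=-2J-K.\tag{A.2}$$
For the last relation, integrate (A.1) for $\operatorname{Var}Z_1$ along a segment and let $T\to\infty$. This gives $a^\top(\partial_a\Gamma)a=2J+K$, and it remains to differentiate $\Gamma^{-1}$.

Take $j_0$ large in terms of $N$. Let $\Omega_\theta$ be the event that
$$|Z_j(\theta)|\le L\ \ (j\le j_0),\qquad\sup_{|\vartheta-\theta|\le\sigma}|Y_{j_0+1}(\vartheta)|\le\varepsilon^{-1/4},\qquad|\bar\theta-\theta|\le\sqrt\varepsilon .$$
Its complement is negligible, by Chernoff's and Markov's inequalities and Assumption 2. On $\Omega_\theta$, Taylor's formula shows that $Y_2,\dots,Y_{j_0}$ are bounded and $Y_2\le-cI$ on the ball $|\vartheta-\theta|\le\sigma$. So $\ell$ has a unique critical point in that ball, within $O(\varepsilon L)$ of $\theta$. This point is the maximizer $\hat\theta$ of $\ell$ over $|\vartheta-\bar\theta|\le2\sqrt\varepsilon$, which we call the MLE.

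We also use a Fourier criterion.

**(F)** *Let $X$ have bounded moments of all orders. Suppose that, for each $k$, its characteristic function is within $O(\varepsilon^k)$ in $L^1(dt)$ of $e^{-t^\top\Sigma t/2}P_k(it)$. Here $P_k$ is a polynomial of bounded degree whose coefficients of degree $j$ are $O(\sigma^j)$. Then the formal moment generating series of $X$ is a generating series.*

Indeed, Fourier inversion shows that the density of $X$ is uniformly within $O(\varepsilon^k)$ of $P_k(-\nabla)\phi_\Sigma$. The region $|x|>1/\varepsilon$ contributes negligibly to every moment. So the $L^1$ error, weighted by $1+|x|^j$, is $O(\varepsilon^{k-j-d})$. For large $k$, this identifies any given coefficient of $A$ with that of $P_k$ to the required accuracy, and (3.1) follows.

### A.2. Proof of Lemma 3.1

For $|t|\le L$, expand the characteristic function using (2.2). Each power of $\varepsilon$ carries at most three powers of $t$, and each power of $w-1$ carries two.

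With $\beta=k/(2w)$, the modulus of the characteristic function is $(1+\beta^2t^2)^{-w/(2\beta^2)}$. Since $|\beta|\le1/L$, this is at most $(1+t^2/L^2)^{-wL^2/2}$, whose integral over $|t|>L$ is negligible. Apply (F). ∎

### A.3. Proof of Lemma 3.2

*Step 1: a Laplace expansion.* Suppose a law gives negligible mass to $|u|>L$. Suppose that on $|u|\le L$ its density is proportional to
$$\exp\Big(-\tfrac12u^\top bu-\sum_{i=1}^N\varepsilon^iW_i(u)+O(\varepsilon^N)\Big).\tag{A.3}$$
Here $b=I+O(\sigma^2)$, and the $W_i$ are polynomials with bounded coefficients and $\deg W_i\le i+2$.

Omit the remainder, expand in $\varepsilon$ with $b$ and the $W_i$ held fixed, and normalize. This gives a formal density $\phi_{b^{-1}}\sum_i\varepsilon^iP_i$ with $\deg P_i\le3i$. Its truncation at $i=N$ approximates the true density with $L^1$ error $O(\varepsilon^N)$.

Write the moment generating function of the formal density as $e^\Psi$, where $\Psi=\frac12t^\top b^{-1}t+\sum_i\varepsilon^i\Psi_i(t)$. Integration by parts gives
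$$t=b\nabla\Psi+\sum_i\varepsilon^i(\nabla W_i)(\nabla+\nabla\Psi)\,1,$$
where the polynomial $\nabla W_i$ is evaluated at the commuting operators $\partial_j+\partial_j\Psi$.

The $i$th summand consists of products of at most $i+1$ derivatives of $\Psi$. Suppose $\deg\Psi_l\le l+2$ for $l<n$. Then the coefficient of $\varepsilon^n$ in the sum has degree at most $(n-i)+(i+1)=n+1$. By induction, $\deg\Psi_n\le n+2$ for all $n$. The case $n=1$ also shows that $\Psi_1(t)$ and $-W_1(b^{-1}t)$ have the same cubic part.

Truncate $\Psi$ at $i=N$ and use (R1). We obtain a generating series with mean $O(\varepsilon)$, covariance $b^{-1}+O(\varepsilon)$, and cumulants $O(\varepsilon^{j-2})$ of order $j\ge3$.

*Step 2: the event $\Omega$.* Apart from negligible probability, $\theta$ lies in the ball concentric with $I_T$ of half its radius, and $\Omega_\theta$ occurs. Then $|\theta^*-\theta|=O(\varepsilon L)$, and the data have the following properties, with fixed constants:

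- $Y_2,\dots,Y_{j_0}$ are bounded and $Y_2\le-cI$ on $I_T$;
- $|\theta^*-\theta^0|$ is at most two thirds of the radius of $I_T$;
- $Y_2(\theta^*)=-\Gamma(\theta^*)+O(\varepsilon L)$ and $Y_3(\theta^*)=y_3(\theta^0)+O(\sqrt\varepsilon L^{2/3})$.

Let $\Omega$ be the event that these properties hold. On $\Omega$, strong concavity shows that the posterior mass of $|\theta-\theta^*|>c'\varepsilon L$ is negligible for each $c'>0$. Moreover,
$$\varepsilon U=-\frac{\theta_1-\theta_1^*}{\sqrt{v(\theta)}}+\varepsilon R\Big(\sqrt{v(\theta^*)/v(\theta)}-1\Big).\tag{A.4}$$
These two facts prove (b).

*Step 3: change of variables.* Let $|R|\le2L$. Below, $\Gamma$, $v$ and $a$ are evaluated at $\theta^*$. Choose a matrix $B$ with $B\Gamma^{-1}B^\top=I$ and first row $-e_1^\top/\sqrt v$. Then $B^{-1}e_1=-a$.

Let $\Phi(\theta)$ be $B(\theta-\theta^*)$ with its first coordinate replaced by (A.4). This is a diffeomorphism near $\theta^*$ with bounded derivatives, and $D\Phi(\theta^*)=B+O(\varepsilon L)$. By Taylor's formula, the posterior density of $u=\Phi(\theta)/\varepsilon$, Jacobian included, has the form (A.3) with $b=I+O(\varepsilon L)$. Since $u_1=U$, Step 1 proves (a) except for the value of $k_3$.

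Along the line $u=te_1$ we have, up to errors $O(\varepsilon L)$ in $a$ and $s$,
$$\theta-\theta^*=-\varepsilon ta+\tfrac12\varepsilon^2t^2s+\cdots,\qquad s_1=a^\top\nabla v/\sqrt v .$$
Because $\Gamma a=e_1/\sqrt v$, the coefficient of $t^3/6$ in $-W_1(te_1)$ is
$$3a^\top\nabla v/v-Y_3(\theta^*)[a,a,a]+O(\varepsilon L).$$
By (A.2), this equals $\kappa(\theta^0)+O(\sqrt\varepsilon L^{2/3})$. This completes (a).

*Step 4: the information scale.* If $d=1$ and $\Gamma\equiv1$, then $R$ disappears from (A.4). By (A.2), $K=-2J$ and $y_3=-J+O(\varepsilon)$. Outside a negligible event, $\theta^*-\theta=\varepsilon Z_1+O(\varepsilon^{3/2}L)$ and $b=\varepsilon-Y_2(\theta^*)$. Hence
$$k_2=1+\varepsilon(Z_2-JZ_1)+O(\varepsilon).$$
Assumption 1 gives, uniformly for $\theta\in I_T$,
$$L^{-1}\log E_\theta\exp\{t\sqrt L(Z_2-JZ_1)\}\longrightarrow\gamma^2t^2/2 .$$
The Gärtner–Ellis theorem yields (3.2) when $\gamma>0$. Chernoff's inequality covers $\gamma=0$. ∎

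### A.4. Proof of Lemma 3.3

Put $\tilde\theta=\hat\theta+\varepsilon^{7/4}\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard normal vector. On $\Omega_\theta$, inversion of the Taylor expansion of the likelihood equation gives
$$(\hat\theta-\theta)/\varepsilon=Q+O(\varepsilon^{N+1}),\qquad Q=\sum_{i=1}^{N+2}\varepsilon^{i-1}Q_i(Z).$$
Here $Q_i$ is homogeneous of degree $i$ in $Z=(Z_1,\dots,Z_{j_0})$, with coefficients polynomial in the $y_j$ and $y_2^{-1}$. In particular,
$$Q_1=-y_2^{-1}Z_1,\qquad Q_2=-y_2^{-1}\big(Z_2Q_1+\tfrac12y_3[Q_1,Q_1]\big).$$
Conditioning on the data shows that the laws of $(\tilde\theta-\theta)/\varepsilon$ and $X=Q+\varepsilon^{3/4}\boldsymbol\xi$ are within $O(\varepsilon^N)$. Let $\Psi_\theta$ be the cumulant series of $X$.

*Cumulants.* We use the order count of James and Mayne (1962). By the formula of Leonov and Shiryaev (1959), a joint cumulant of $j$ monomials is a sum of products of cumulants of their factors, over the partitions that connect the monomials.

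Suppose there are $n$ factors in total and $p$ blocks. Blocks of size one vanish, and connectedness requires $n\ge j+p-1$. The corresponding term in a cumulant of $Q$ is therefore
$$O\big(\varepsilon^{(n-j)+(n-2p)}\big)=O(\varepsilon^{j-2}).$$
By (A.1), the same bound holds for all its $\theta$-derivatives. Since $EQ_1=0$, the mean and its derivatives are $O(\varepsilon)$.

The variance of $X_1/\sqrt v$ is $1+O(\varepsilon)$. By (A.2), its third cumulant is
$$\varepsilon\{K+3(2J+y_3[a,a,a])\}+O(\varepsilon^2)=\varepsilon\kappa+O(\varepsilon^2).$$
A function that is $O(\varepsilon)$ and has bounded second derivatives has gradient $O(\sqrt\varepsilon)$. This gives the stated $O^*$ bounds.

*Characteristic function.* For $|t|>\varepsilon^{-4/5}$, the factor due to $\boldsymbol\xi$ makes the integral of the characteristic function negligible. For $|t|\le\varepsilon^{-4/5}$ and any $l_0$,
$$Ee^{it^\top Q}=\sum_{l<l_0}\frac1{l!}E\big[(it^\top(Q-Q_1))^l\,e^{it^\top Q_1}\big]+O(\varepsilon^{l_0/5}).\tag{A.5}$$
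Each expectation on the right is a combination of derivatives of $Ee^{z^\top Z}$ at the point $z(t)=(-iy_2^{-1}t,0,\dots,0)$.

By Assumption 1(ii), for complex $|z|\le c/\varepsilon$,
$$\log Ee^{z^\top Z}=\tfrac12z^\top(\operatorname{Var}Z)z+\sum_{q\ge3}\varepsilon^{q-2}\chi_q(z),$$
where $\chi_q$ is homogeneous of degree $q$ and $|\chi_q(z)|\le(C|z|)^q$. On the unit polydisc about $z(t)$, it follows that $Ee^{z^\top Z}=O(e^{-c|t|^2})$. By Cauchy's formula, the sum in (A.5) is negligible for $|t|>L$.

For $|t|\le L$, expand the exponential of the non-quadratic part to any order and apply Cauchy's formula again. Also expand the factors due to $\operatorname{Var}Q_1-\Gamma^{-1}=O(\varepsilon)$ and to $\boldsymbol\xi$. The result is $e^{-t^\top\Gamma^{-1}t/2}$ times a polynomial in which each power of $\varepsilon$ carries at most three powers of $t$. Apply (F). ∎

### A.5. Proof of Lemma 3.4

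We construct $\hat\tau=\tilde\theta_1+\varepsilon\eta r_i$, where the index $i$ is drawn with probability $p_i(\tilde\theta)$. On the given neighborhood of $\Theta_T$ the weights will be $O^*(1)$; elsewhere they are arbitrary. Put $\mathsf r_\theta(t)=\sum_ip_i(\theta)e^{t\eta r_i}$.

*The law of such an estimator.* Replace the law of $x=(\tilde\theta-\theta)/\varepsilon$ by its approximation (3.1). The error is not increased by the Markov kernel leading to $\hat\tau$. Next expand $p_i(\theta+\varepsilon x)$ to order $N$, at an $L^1$ cost $O(\varepsilon^{(N+1)/2})$. Finally, expand the shifts by $\eta r_i$ as in (R2).

Multiplying a density by $x^\alpha$ applies $\partial^\alpha$ to its moment generating function. This costs at most a factor $\sigma^{-|\alpha|}$ in the coefficient bounds, which is compensated by $\varepsilon^{|\alpha|}\partial^\alpha p_i=O(\varepsilon^{|\alpha|/2})$. Hence $(\hat\tau-\theta_1)/\varepsilon$ has the generating series
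$$e^{\Psi_\theta(te_1)}\,(I+\mathcal T)\mathsf r_\theta(t),\qquad \mathcal T=\sum_{1\le|\alpha|\le N}\frac{\varepsilon^{|\alpha|}}{\alpha!}B_\alpha(t)\,\partial_\theta^\alpha,\tag{A.6}$$
with $\Sigma=v(\theta)$. Here $B_\alpha(t)$ is $(\nabla+\nabla\Psi_\theta)^\alpha1$, evaluated at $te_1$.

*Choice of the weights.* The coefficients of degree $j$ in $\nabla\Psi_\theta$ are both $O^*(1)$ and $O^*(\eta^{j-1})$. Those of $B_\alpha$ are therefore both $O^*(1)$ and $O^*(\eta^{j-|\alpha|})$. The operator $\mathcal T$ does not lower the degree in $t$, and it has two further properties:

1. If all coefficients of a series are $O^*(b)$, all coefficients of its image are $O^*(b\sqrt\varepsilon)$.
2. If the coefficient of degree $j$ is $O^*(b\eta^j)$ for each $j$, that of the image is $O^*(b\eta^j\sqrt\varepsilon/\eta)$.

The series $\tilde D_\theta(t)=D_\theta(t\sqrt{v(\theta)})$ satisfies the same hypotheses as $D_\theta$. Through degree $N$, prescribe
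$$\mathsf r_\theta=\sum_{n=0}^N(-\mathcal T)^n\tilde D_\theta .$$
Its constant term is $1$. By property 2, its rescaled moments are $O^*(1)$ and differ from those of $\tilde D_\theta$ by $o(1)$. So (R3) provides fixed points $r_i$ and probability weights $p_i(\theta)=O^*(1)$ that realize them.

By property 1, $(I+\mathcal T)\mathsf r_\theta=\tilde D_\theta+O(\varepsilon^{(N+1)/2})$ through degree $N$. Insert this in (A.6), rescale by $\sqrt{v(\theta)}$, and use (R1). ∎

*Remark (the translated version used in Theorem 3.3).* Let $|r|\le C$, and add $\varepsilon r\sqrt{v(\hat\theta)}\,e_1$ to $\tilde\theta$. Center the new statistic at $\theta'=\theta+\varepsilon r\sqrt{v(\theta)}\,e_1$.

In the proof of Lemma 3.3, the coefficients of each $Q_i$ then change by $O(\varepsilon)$, together with all their $\theta$-derivatives, and $Q_1$ remains an invertible linear function of $Z_1$. All conclusions of that lemma are unchanged.

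In the present proof, expand the weights about $\theta'$ and write them as functions of $\theta$ through the map $\theta\mapsto\theta'$. The derivatives $\partial^\alpha_\theta$ in (A.6) become $\partial^\alpha_{\theta'}$. This map is a diffeomorphism within $O(\varepsilon)$ of the identity in every $C^l$ norm, so properties 1 and 2 persist. Both lemmas thus hold uniformly in $r$, with weights that are measurable in $r$.

### A.6. Proof of Lemma 4.1

Put $f(z)=e^{z^3/6}$. Then $f(z+t)/f(z)=e^{z^2t/2}\exp(zt^2/2+t^3/6)$. Moment determinants are invariant under translation, so
$$\tau_m:=\det(f^{(i+j)})_{0\le i,j\le m}=f^{m+1}\Delta_m .$$
The Desnanot–Jacobi identity $\tau_{m+1}\tau_{m-1}=\tau_m\tau_m''-(\tau_m')^2$ gives (4.2).

Define $\Lambda_z(r^j)=\mu_j(z)$, and consider the form $\Lambda_z(p^2)$ on polynomials of degree at most $m$. For $z'>z$,
$$\Lambda_{z'}(p^2)=E\,\Lambda_z\big(p(\cdot+\sqrt{z'-z}\,\xi)^2\big).$$
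If the form is positive semidefinite at $z$, it is positive definite at $z'$. Otherwise its null space at $z$ would contain all translates of a nonzero polynomial, and hence the constant $1$.

The form is positive definite for large $z$, because the rescaled moments tend to normal ones. It is not positive definite for $z\le0$. So it is positive definite exactly on an interval $(z_m,\infty)$, and $z_m$ is the largest zero of $\Delta_m$.

For $z>z_{m-1}$, with $z_0=-\infty$, let $p_m$ be the monic orthogonal polynomial of degree $m$. Then $\Delta_m/\Delta_{m-1}=\Lambda_z(p_m^2)$. Since $\partial_z\Lambda_z(g)=\frac12\Lambda_z(g'')$, orthogonality gives
$$(\Delta_m/\Delta_{m-1})'=\Lambda_z\big((p_m')^2\big)>0 .$$
If $z_m>z_{m-1}$, then $z_m$ is therefore a simple zero. By (4.2), $\Delta_{m+1}(z_m)<0$, so $z_{m+1}>z_m$. Induction gives strict monotonicity.

If the $z_m$ were bounded, Hamburger's theorem would make $\exp(zt^2/2+t^3/6)$ the moment generating function of a probability law for some $z$. This is impossible, because its logarithm is not convex. ∎

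### A.7. Proof of Lemma 4.2

*Upper bound.* Fix $h'>h$. The rescaled moments of $(\mathsf m_Q+h'\sigma^{2m}q_*)/\mathsf m_P$ tend to $(\mu_1,\dots,\mu_{2m-1},\mu_{2m}+h')$, which is interior to $\mathcal M_{2m}$. By (R3) and (R2), some $\nu$ satisfies
$$P*\nu=Q+h'\sigma^{2m}p_*\phi_1/(2m)!+O(\sigma^{2m+1}).$$
Let $h'\downarrow h$.

*The extremal test function.* Put $f=\mathbf 1\{p_*>0\}$ and $F(r)=Ef(r+\xi)$. Minimality of $p_*$ gives $E[f(\xi)H_j(\xi)]=0$ for $1\le j<2m$. Thus
$$F^{(j)}(0)=0\quad(1\le j<2m),\qquad F^{(2m)}(0)=E[f(\xi)p_*(\xi)]=(2m)!\,\zeta_m .$$
The function $f-F(0)$ has the sign of $p_*$ and is orthogonal to all polynomials of degree below $2m$. It therefore changes sign at least $2m$ times, so $p_*$ has $2m$ simple real zeros.

Interpolate $e^{ry}$ at these zeros by a polynomial of degree below $2m$. For $r\ne0$, the remainder is $p_*(y)$ times a positive function. Hence
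$$F(r)-F(0)=e^{-r^2/2}E\big[(f(\xi)-F(0))e^{r\xi}\big]>0 .$$
Also $F(r)\to1>F(0)$ as $|r|\to\infty$.

*Lower bound.* Let $p$ be monic of degree $m$ with $\Lambda(p^2)=-h$. Fix $0<\zeta'<\zeta_m$. Let $\varrho_T$ be the signed density that approximates $P$ in (3.1), and put
$$f_T=f+\sum_{j<2m}\beta_jH_j\mathbf 1_{[-1,1]},\qquad F_T(r)=\int f_T(r+y)\varrho_T(y)\,dy .$$
Choose the $\beta_j$ so that $F_T$ has the same Taylor polynomial of degree $2m-1$ at $0$ as
$$F(0)+\zeta'\sigma^{2m}p(r/\sigma)^2 .$$
The matrix of this linear system tends to the Gram matrix $E[H_i(\xi)H_j(\xi)\mathbf 1_{|\xi|\le1}]$, and its right-hand side tends to $0$. So the system has a solution, and $\beta_j\to0$. Consequently $F_T\to F$ uniformly, together with every derivative.

By Taylor's formula, for some $r'$ between $0$ and $r$,
$$F_T(r)=F(0)+\zeta'\sigma^{2m}p(r/\sigma)^2+r^{2m}\Big(\frac{F_T^{(2m)}(r')}{(2m)!}-\zeta'\Big).$$
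For large $T$, this is at least $F(0)$ on a fixed neighborhood of $0$. Outside that neighborhood, the same inequality follows from uniform convergence. Thus, for every $\nu$,
$$\int f_T\,d(P*\nu)\ge F(0)-O(\sigma^{2m+1}).$$

Let $d_j=\sigma^j(\mu_j+o(1))$ be the coefficient of $t^j/j!$ in $\mathsf m_Q/\mathsf m_P$, with $d_0=1$. Then
$$\int f_T\,dQ=\sum_{j\le2m}\frac{d_j}{j!}F_T^{(j)}(0)+O(\sigma^{2m+1})=F(0)+\sigma^{2m}\big\{-\zeta'h+(\zeta_m-\zeta')\mu_{2m}+o(1)\big\}.$$
The function $f_T$ has oscillation $1+o(1)$ and equals $1$ outside a fixed compact set. Subtracting the last two displays gives
$$\liminf\ \sigma^{-2m}\inf_\nu\|Q-P*\nu\|_L\ge\zeta'h-(\zeta_m-\zeta')\mu_{2m}.$$
Let $\zeta'\uparrow\zeta_m$ and use (2.1). ∎
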